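\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newcommand{\h}{\tfrac12}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\overline{x}}

\title{Bounds without Equal Turnout:\\ Separate and Joint Ranges of Two Symmetry Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mean-Median Difference (MM) and Partisan Bias (PB) are two standard scores for partisan gerrymandering. DeFord and Veomett found the range of each score on constructed election data with vote share $V$ and seat share $S$, assuming that every district has the same turnout. We remove that assumption, allowing turnouts to differ by a prescribed factor $C$, and we also treat the two scores together.

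For every $C\ge1$ and every number $n\ge3$ of districts, we determine exactly which values each score can take at $(V,S)$. When $n$ is unrestricted, we give closed forms for the sharp bounds at interior feasible pairs $(V,S)$. We then determine, apart from boundary cases, which quadruples $(V,S,MM,PB)$ occur. This joint range is new even for equal turnout. In that case, a party with a minority of the votes and a majority of the seats can reach only half of the rectangle formed by the two separate ranges. For such a party we also find the exact turnout ratio beyond which both scores can report that it is the one at a disadvantage.
\end{abstract}

\section{Introduction}

A gerrymandering metric reduces a districting plan and a set of election returns to one number. To interpret that number, one should know which values were possible given the votes and seats that each party received. We study this question for the Mean-Median Difference and Partisan Bias, the two best known measures of partisan symmetry \cite{KKR,MB}.

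The closest earlier work is by DeFord and Veomett \cite{DV}. Their Theorems 1--4 give the range of $PB$ and the range of $MM$ at a vote-share, seat-share pair $(V,S)$, for both a fixed and an unrestricted number of districts. All four assume equal turnout, and each concerns one metric. Their Theorem 5 allows unequal turnout but concerns only the value $0$, for which it constructs elections over an interval of vote shares.

\subsection{Contributions}

We allow the largest district turnout to be up to $C$ times the smallest, and prove the following.
\begin{itemize}
\item Theorems \ref{thm:PBn} and \ref{thm:MMn} give the exact set of values of each metric, for every $C\ge1$, every $n\ge3$ and every feasible $(V,S)$.
\item Theorems \ref{thm:PB} and \ref{thm:MM} give closed forms for the sharp bounds when $n$ is unrestricted and $V$ is not at an end of its feasible interval. For $PB$ the formula covers $C>1$, complementing \cite{DV}.
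\item Theorem \ref{thm:joint} gives the joint range of $(V,S,MM,PB)$ for every $C\ge 1$ and unrestricted $n$, up to boundary cases that we specify. Theorem \ref{thm:jointn} is a version for fixed $n$.
\end{itemize}
These results concern constructed data, with no geographic constraints. Section \ref{sec:back} gives background and Section \ref{sec:def} gives definitions. The results are stated and discussed in Section \ref{sec:bounds}, and proved in Appendix \ref{sec:proofs}.

\section{Motivation and Background}\label{sec:back}

Districts of equal population can have very different turnouts. In the 2016 U.S. House elections, the ratio of largest to smallest turnout was $1.47$ in Michigan and $4.41$ in California \cite[Table 7]{CPRV}. The effect of this ratio was studied for the Efficiency Gap by Veomett \cite{Veomett}, and for the Declination by Campisi, Padilla, Ratliff and Veomett \cite{CPRV}. We use the bounded-ratio model of \cite{CPRV,DV}. As we shall see, ratios well below $1.47$ already permit values far outside the equal-turnout bounds.

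The two symmetry metrics are also commonly reported side by side, so it is natural to ask how one constrains the other. DeFord et al.\ \cite{IPS} note that they cannot have opposite signs. They also characterize perfect partisan symmetry, and show that lopsided statewide votes can force a misleading sign. Our joint theorem describes the quantitative constraints between the two metrics.

\section{Definitions and other Established Facts}\label{sec:def}

Fix $C\ge1$ and put $K=C-1$.

\begin{Definition}
An \emph{election} with $n\ge3$ districts consists of party $A$'s shares $0\le x_1\le\dots\le x_n\le1$, turnouts $t_i\in[1,C]$, and a number $\ell$ of lost districts, where $x_i\le\h$ for $i\le\ell$ and $x_i\ge\h$ for $i>\ell$. Its vote share and seat share are
\[
V=\frac{\sum t_ix_i}{\sum t_i},\qquad S=1-\frac{\ell}{n}.
\]
\end{Definition}

Shares and turnouts are real numbers. As in \cite{DV}, a tied district may be awarded to either party.

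\begin{Definition}
Let $\mu=\frac1n\sum x_i$. Let $\alpha$ and $\beta$ be the proportions of districts with $x_i>\mu$ and with $x_i<\mu$, respectively. With $j=\lceil n/2\rceil$ and $r=\lfloor n/2\rfloor+1$,
\[
MM=\frac{x_j+x_r}{2}-\mu,\qquad PB=\frac{\alpha-\beta}{2}.
\]
\end{Definition}

Exchanging the parties replaces $(V,S,MM,PB)$ by $(1-V,1-S,-MM,-PB)$. Replacing every district by $k$ copies changes none of these four numbers. If $MM>0$ then $\alpha\ge\h$, and so $PB\ge0$.

\subsection{Unequal Turnout}

A \emph{profile} is a nondecreasing step function from $(0,1)$ to $[0,1]$; values at jumps are ignored. We identify a share vector with the profile equal to $x_i$ on the cell $(\frac{i-1}n,\frac in)$. Let $E^-(x)$ and $E^+(x)$ be the least and greatest values of $\int tx/\int t$ over weight functions $1\le t\le C$. Put
\[
F^-(x,v)=\int x-v-K\int(v-x)_+,\qquad F^+(x,v)=\int x-v+K\int(x-v)_+ .
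\]

\begin{Lemma}\label{lem:E}
A share vector $x$ admits turnouts with vote share $V$ if and only if $E^-(x)\le V\le E^+(x)$. The number $E^\pm(x)$ is the unique zero of the decreasing function $F^\pm(x,\cdot)$, and
\begin{equation}\label{eq:E}
E^-(x)=\min_\tau\frac{\int x+K\int_0^\tau x}{1+K\tau},\qquad
E^+(x)=\max_\tau\frac{\int x+K\int_\tau^1x}{1+K(1-\tau)},
\end{equation}
where it suffices to try $\tau=0,1$ and the jumps of $x$. Both $E^\pm$ are continuous in $L^1$, and increase strictly when $x$ is raised on a set of positive length.
\end{Lemma}

This lemma is known. The numbers $E^\pm$ are the expectiles of Newey and Powell \cite{NP}; for their description by bounded weights see \cite{BKMR}, and for \eqref{eq:E} and its history see \cite{Buecker}.

Given $n$ and $S$, let $\lo_i=0$ for $i\le\ell$ and $\lo_i=\h$ for $i>\ell$, and let $\hi_i=\lo_i+\h$. Every share vector lies between $\lo$ and $\hi$. Hence the possible vote shares run from $E^-(\lo)$ to $E^+(\hi)$:
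\begin{equation}\label{eq:feas}
\frac{S}{2(1+K(1-S))}\le V\le1-\frac{1-S}{2(1+KS)}.
\end{equation}
We call $(V,S)$ \emph{feasible} if $S\in[0,1]$ is rational and \eqref{eq:feas} holds. We call it \emph{interior} if, in addition, both inequalities in \eqref{eq:feas} are strict.

\subsection{Extreme Profiles}

A \emph{box} is a pair of profiles $L\le U$. For $\int L\le\mu\le\int U$, its \emph{extreme profile} of mean $\mu$ is the unique profile of mean $\mu$ that equals $L$ to the left of some point and $U$ to the right. When $L$ and $U$ are $n$-vectors, the \emph{extreme vector} is obtained from $L$ by raising coordinates to their values in $U$, one at a time from the right, and stopping when the mean reaches $\mu$.

\begin{Lemma}\label{lem:box}
Let $z$ be the extreme profile of mean $\mu$ in $(L,U)$.
\begin{enumerate}
\item[(a)] If a profile $x$ has mean $\mu$ and $L\le x\le U$, then $E^-(z)\le E^-(x)$ and $E^+(x)\le E^+(z)$.
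\item[(b)] Let $z'$ be the extreme profile of mean $\mu'$ in $(L',U')$, where $L\le L'$ and $U\le U'$. If $\int(L'-L)\le\mu'-\mu$, then $E^+(z)\le E^+(z')$. If $\int(U'-U)\le\mu'-\mu$, then $E^-(z)\le E^-(z')$.
\end{enumerate}
The same statements hold for $n$-vectors and extreme vectors.
\end{Lemma}

Part (a) rests on a standard construction of maximal elements in the majorization order; see \cite{BCT}. We prove both lemmas in the appendix.

\section{Bounds}\label{sec:bounds}

\subsection{Bounds: Partisan Bias}

For $b>0$ and $q\ge0$, define
\[
f(S,b)=\frac{S}{2(S+b)(1+Kb)},\qquad g(q)=1-\frac1{2(1+Kq)}.
\]

\begin{Theorem}\label{thm:PB}
Let $C>1$ and let $(V,S)$ be interior. Put
\[
B=\begin{cases}
\dfrac{\sqrt{(1-KS)^2+2KS/V}-1-KS}{2K}&\text{if }V\le\h,\\[2ex]
\dfrac{2V-1}{2K(1-V)}&\text{if }V\ge\h,
\end{cases}
\]
\[
P(V,S)=\begin{cases}
\max\{S-\h,\ \h-B\}&\text{if }V<g(S),\\
\max\{S-\h,\ 0\}&\text{if }V=g(S),\\
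S-\h&\text{if }V>g(S).
\end{cases}
\]
Over elections with vote share $V$, seat share $S$ and any number of districts, $PB$ has supremum $P(V,S)$ and infimum $-P(1-V,1-S)$. Every rational number strictly between these occurs.
\end{Theorem}

For fixed $n$ we can list every possibility. Elections whose shares are all equal have $PB=0$. They account for $V=\h$ with any $S$, for $V<\h$ with $S=0$, and for $V>\h$ with $S=1$. All other elections have $\alpha,\beta>0$.

\begin{Theorem}\label{thm:PBn}
Let $C\ge1$. Let $S,\alpha,\beta\in[0,1]$ be multiples of $1/n$ with $\alpha,\beta>0$ and $\alpha+\beta\le1$, and put $q=\min\{\alpha,\beta\}$. An $n$-district election with these values and vote share $V$ exists if and only if at least one of the following holds.
\begin{enumerate}
\item[(i)] $\alpha\ge S$ and $f(S,\beta)<V<g(\min\{S,\beta\})$. The left endpoint is also allowed if $\alpha=S$.
\item[(ii)] $\beta\ge1-S$ and $1-g(\min\{1-S,\alpha\})<V<1-f(1-S,\alpha)$. The right endpoint is also allowed if $\beta=1-S$.
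\item[(iii)] $\alpha\le S$, $\beta\le1-S$ and $1-g(q)<V<g(q)$. The right endpoint is also allowed if $\alpha\le\beta$, and the left endpoint if $\beta\le\alpha$.
\end{enumerate}
\end{Theorem}

\subsection{Bounds: Mean-Median Difference}

\begin{Theorem}\label{thm:MM}
Let $C\ge1$ and let $(V,S)$ be interior. Over elections with vote share $V$, seat share $S$ and any number of districts, the values of $MM$ form an interval with endpoints $-M(1-V,1-S)$ and $M(V,S)$. Here $M=M(V,S)$ is given as follows, with $s=|S-\h|$.

If $S>\h$, put $v^-=\min\left\{\frac{1+s}{2+2K(1-S)},\frac{1+Cs}{1+C}\right\}$ and $v^+=\frac{C+s}{C+1}$. Then
\[
M=\begin{cases}
\frac{V-s}2+C(1-S)V+s\max\{V-\h,\ C(V-\h)\}&\text{if }V\le v^-,\\[1ex]
\frac{1-s}2&\text{if }v^-\le V\le v^+,\\[1ex]
\min\left\{(1-V)(1+KS),\ 1-\frac S2-\frac{V-S/2}{1+2K(1-V)}\right\}&\text{if }V\ge v^+.
\end{cases}
\]

If $S=\h$, then $M=\min\left\{\frac14,\ \frac{(C+1)(1-V)}2-\frac14\right\}$.

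If $S<\h$, put $v^-=\frac1{2(C+1)}$, $v^+=\frac C{2(C+1)}$ and $\omega=\frac{CV-S(1-2V)}{1-2S}$. Then
\[
M=\begin{cases}
(1-s)\left(V+\max\{\omega,\omega/C\}\right)-\frac S2&\text{if }V\le v^-,\\[1ex]
\frac14&\text{if }v^-\le V\le v^+,\\[1ex]
\frac12-\max\left\{\frac{(C+1)V}{2C},\ \frac{(1-KS)V}{C-2KV}\right\}&\text{if }v^+\le V\le\h,\\[1ex]
\frac12-\max\left\{V-KS(1-V),\ \frac{2V+K(1-V)}{2+4K(1-V)}\right\}&\text{if }V\ge\h.
\end{cases}
\]
\end{Theorem}

For fixed $n$, the extremal elections lie on three polygonal paths. Define a share vector $y$ by
\[
y_i=\lo_i\quad(i<j),\qquad y_j=\hi_j,\qquad y_i=\hi_r\quad(i\ge r).
\]
\begin{itemize}
\item $\Gamma_1$ runs from $\lo$ to $y$ through the vectors $x_i=\min\{y_i,\max\{u,\lo_i\}\}$, for $0\le u\le1$.
\item For even $n$, $\Gamma_2$ follows the same rule with $x_j$ held at $\lo_j$, and then raises $x_j$ to $y_j$. For odd $n$, $\Gamma_2=\Gamma_1$.
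\item $\Gamma_3$ runs from $y$ to $\hi$ through the extreme vectors of the box $(y,\hi)$.
\end{itemize}
By Lemma \ref{lem:E}, both $E^\pm$ increase strictly along each path.

\begin{Theorem}\label{thm:MMn}
Let $C\ge1$, and let $(V,S)$ be feasible with $nS$ an integer. The values of $MM$ on $n$-district elections with vote share $V$ and seat share $S$ form a closed interval. Its maximum is attained
\begin{enumerate}
\item[(i)] at the point of $\Gamma_1$ or the point of $\Gamma_2$ where $E^-=V$, if $V<E^-(y)$;
\item[(ii)] at $y$, if $E^-(y)\le V\le E^+(y)$;
\item[(iii)] at the point of $\Gamma_3$ where $E^+=V$, if $V>E^+(y)$.
\end{enumerate}
Its minimum is the negative of the maximum for $(1-V,1-S)$.
\end{Theorem}

\subsection{Bounds: Both Metrics at Once}

We now prescribe $S$, $MM=d$ and $PB=p$, and ask for the possible $V$. After exchanging the parties if necessary, $d,p\ge0$. Put
\[
(D,Q)=\begin{cases}(d,p)&\text{if }dp>0,\\(2d,2p)&\text{if }dp=0,\end{cases}
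\qquad b=\h-Q .
\]
Suppose $b>0$. Each case below defines a box $(L_\mu,U_\mu)$ and an interval $I$ of values of $\mu$. The box is listed from left to right, and $[a,a']_\lambda$ denotes a block of length $\lambda$ on which $L_\mu=a$ and $U_\mu=a'$. The interval $I$ is empty if its endpoints are out of order.

\begin{enumerate}
\item $S<\h$:
\begin{gather*}
[0,\mu]_b\quad[\mu,\mu+D]_Q\quad[\mu+D,\h]_{1/2-S}\quad[\h,1]_S,\\
I=\left[\tfrac{S+(1-2S)D}{2(S+b)},\ \h-D\right].
\end{gather*}
\item $S>\h$ and $b\le1-S$:
\begin{gather*}
[0,\mu]_b\quad[\mu,\h]_{1-S-b}\quad[\h,\mu+D]_{S-1/2}\quad[\mu+D,1]_{1/2},\\
I=\left[\max\left\{\h-D,\tfrac{2S-1+2D}{4(S-Q)}\right\},\ \h\right].
\end{gather*}
\item $S>\h$, and either $b>1-S$, or $b=1-S$ and $d>0$:
\begin{gather*}
[0,\h]_{1-S}\quad[\h,\mu]_{S+b-1}\quad[\mu,\mu+D]_Q\quad[\mu+D,1]_{1/2},\\
I=\left[\max\left\{\h,\tfrac{S+b-1+D}{2b}\right\},\ \min\left\{1-D,\tfrac{2-S+2QD}{3-2S}\right\}\right].
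\end{gather*}
\item $S=\h$ and $p>0$. With $u=\min\{\h,2\mu+2d-\h\}$ and $w=2\mu+2d-u$:
\begin{gather*}
[0,\mu]_b\quad[\mu,u]_Q\quad[w,1]_{1/2},\\
I=\left[\max\left\{\h-2d,\tfrac1{4(1-Q)}\right\},\ \min\left\{\h,\tfrac{1-4d}{4Q}\right\}\right].
\end{gather*}
\item $S=\h$ and $p=0$. With $u=\min\{\mu,\h,2\mu+2d-\h\}$ and $w=2\mu+2d-u$:
\[
[0,u]_{1/2}\quad[w,1]_{1/2},\qquad I=\left[\max\{\tfrac14,2d\},\ \tfrac34-d\right].
\]
\end{enumerate}
Cases 2 and 3 both apply when $b=1-S<\h$ and $d>0$. We then let $I$ be the union of their intervals. If the first is nonempty, the two meet at $\mu=\h$, where the boxes agree.

For nonempty $I=[\mu_-,\mu_+]$, let $z_\mu$ be the extreme profile of mean $\mu$ in $(L_\mu,U_\mu)$, and put
\[
V_-=E^-(z_{\mu_-}),\qquad
V_+=\begin{cases}\max_{\mu\in I}E^+(z_\mu)&\text{in case 4},\\ E^+(z_{\mu_+})&\text{otherwise.}\end{cases}
\]
Each $z_\mu$ takes at most five values, so \eqref{eq:E} evaluates $E^\pm(z_\mu)$ explicitly. When $C=1$, we simply have $V_\pm=\mu_\pm$.

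\begin{Theorem}\label{thm:joint}
Let $C\ge1$, $S\in[0,1]$ and $d,p\ge0$, with $S$ and $p$ rational.
\begin{enumerate}
\item[(a)] If an election has seat share $S$, $MM=d$ and $PB=p$, then $b>0$, $I$ is nonempty, and $V_-\le V\le V_+$.
\item[(b)] Suppose $b>0$, and either $I$ has positive length or $d=0$. Then every $V$ with $V_-<V<V_+$ is the vote share of such an election.
\end{enumerate}
\end{Theorem}

The theorem leaves two boundary cases undecided: $V=V_\pm$, and $d>0$ with $I$ a single point.

For fixed $n$ we prescribe slightly finer data. These are $S$, $\alpha$ and $\beta$ as in Theorem \ref{thm:PBn}, together with the offsets $e_j=x_j-\mu$ and $e_r=x_r-\mu$. The offsets average to $MM$, and both equal $MM$ when $n$ is odd. Define
\begin{align*}
L_i(\mu)&=\max\{\lo_i,\ \ \mu\text{ if }i>\beta n,\ \ \mu+e_j\text{ if }i\ge j,\ \ \mu+e_r\text{ if }i\ge r\},\\
U_i(\mu)&=\min\{\hi_i,\ \ \mu\text{ if }i\le n-\alpha n,\ \ \mu+e_j\text{ if }i\le j,\ \ \mu+e_r\text{ if }i\le r\}.
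\end{align*}
Let $J$ be the set of $\mu$ with $L(\mu)\le U(\mu)$ and $\sum L_i(\mu)\le n\mu\le\sum U_i(\mu)$.

\begin{Theorem}\label{thm:jointn}
Let $C\ge1$. The set $J$ is a closed interval or empty. The prescribed data occur in an $n$-district election if and only if $J$ is nonempty and, for its midpoint $\mu$, the vector of mean $\mu$ on the segment from $L(\mu)$ to $U(\mu)$ has $\alpha n$ entries above $\mu$ and $\beta n$ below. In that case the possible vote shares form an interval with endpoints $E^-(z)$ and $E^+(z')$, where $z$ and $z'$ are the extreme vectors of mean $\mu$ in $(L(\mu),U(\mu))$ for $\mu=\min J$ and $\mu=\max J$, respectively.
\end{Theorem}

\subsection{Bounds: Discussion}

\subsubsection{How the Metrics Constrain Each Other}

The joint range carries information that the separate ranges do not, even with equal turnout.

\begin{Corollary}\label{cor:tri}
Let $C=1$ and $V<\h<S$, with $S$ rational. Every election with these vote and seat shares satisfies
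\[
PB\ge S-\h,\qquad MM\ge\h-V,\qquad MM+2V\cdot PB\le\h-S(1-2V).
\]
Every pair $(MM,PB)$ with $PB$ rational that satisfies all three inequalities strictly occurs.
\end{Corollary}

The third inequality cuts the rectangle given by \cite[Theorems 1 and 3]{DV} along a diagonal. Thus either metric can approach its upper bound only if the other approaches its lower bound. If we forget $V$ and $S$, an elementary Markov-type constraint remains, and Theorem \ref{thm:joint} shows that it is sharp.

\begin{Corollary}\label{cor:hyp}
Every election satisfies $(1-|MM|)(1-|PB|)\ge\h$. Conversely, if $d,p\in(0,\h)$, $p$ is rational and $(1-d)(1-p)>\h$, then some equal-turnout election has $MM=d$ and $PB=p$.
\end{Corollary}

\subsubsection{How Turnout Changes the Verdict}

With equal turnout, both metrics are positive whenever party $A$ wins most of the seats with less than half of the vote. This guarantee has a sharp threshold.

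\begin{Corollary}\label{cor:sign}
Let $0<V<\h<S<1$ with $S$ rational, and put $C_0=1+\frac{1-2V}{2V(1-S)}$. If $C<C_0$, every election with these vote and seat shares has $MM>0$ and $PB\ge S-\h$. If $C>C_0$, some such election has $MM<0$ and $PB<0$, and
\[
\inf PB=\frac{1-2V}{2KV}-\frac12<\frac12-S.
\]
\end{Corollary}

For $V=48\%$ and $S=60\%$, the threshold is $C_0=53/48\approx1.10$. Below it, $PB\ge0.1$. At $C=1.5$, the infimum of $PB$ is $-5/12$.

The effect does not require many districts. Take one district at $5\%$, eight at $51\%$ and one at $99\%$, and give the first twice the turnout of each of the others. Then $V=47\%$, $S=90\%$ and $PB=-0.4$. With equal turnout, the same $V$ and $S$ force $PB\ge0.4$.

The bounds also change abruptly at $V=\h$. For $0<S<1$, the equal-turnout bounds on $PB$ are $\frac{S-1}2$ and $\frac S2$ \cite{DV}. Theorem \ref{thm:PB} gives $-\h$ and $\h$ for every $C>1$.

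\subsection{The Special Case of Metric Value 0}

Theorem 5 of \cite{DV} asserts that each metric can vanish on the interval below, with the right endpoint omitted. The case $d=p=0$ of our analysis confirms that for $S>\h$ neither endpoint can be moved.

\begin{Corollary}\label{cor:zero}
If $S>\h$ and either $MM=0$ or $PB=0$, then
\[
\frac1{2(S+C(1-S))}\le V\le\frac{1+C(3-2S)}{(C+1)(3-2S)}.
\]
\end{Corollary}

\section{Conclusion}

We have found the ranges of the Mean-Median Difference and Partisan Bias under any bound on the turnout ratio, and their joint range up to boundary cases. The equal-turnout bounds can be far from correct at ratios seen in practice, and they can fail even to give the right sign. Our theorems describe what arithmetic permits. How much of that range a particular state can realize depends on its political geography, and is an empirical question.

\appendix
\section{Proofs}\label{sec:proofs}

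\begin{proof}[Proof of Lemma \ref{lem:E}]
The maximum of $\int t(x-v)$ over $1\le t\le C$ is $F^+(x,v)$. It is attained by taking $t=C$ where $x>v$ and $t=1$ elsewhere. Likewise the minimum is $F^-(x,v)$. This identifies $E^\pm$ with the zeros of $F^\pm$, and gives \eqref{eq:E}. For a share vector the optimal weights are constant on each district, and interpolating between them gives every intermediate $V$. Finally, $1/C\le t/\int t\le C$, which gives continuity and strict monotonicity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:box}]
(a) Fix $\tau$, a multiple of $1/n$ in the vector case. Either $z=U$ on $(\tau,1)$ or $z=L$ on $(0,\tau)$. Since $x$ and $z$ have the same mean, in both cases $\int_\tau^1x\le\int_\tau^1z$ and $\int_0^\tau x\ge\int_0^\tau z$. Now apply \eqref{eq:E}.

(b) The profile $\max\{z,L'\}$ lies in $(L',U')$ and has mean at most $\mu+\int(L'-L)\le\mu'$. So some convex combination $x$ of it and $U'$ has mean $\mu'$. Then $z\le x$, and $E^+(z)\le E^+(x)\le E^+(z')$ by (a). For the second claim, use a convex combination of $\min\{z',U\}$ and $L$ in the same way.
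\end{proof}

We shall use the following observation several times. Let $X$ be a nonempty set of sorted share vectors defined by linear equations and by strict or weak linear inequalities. Then $X\times[1,C]^n$ is connected, so the vote shares arising from $X$ form an interval. Also, any $z$ satisfying the weak versions of the constraints is a limit of points of $X$, because $(1-\epsilon)z+\epsilon x\in X$ for $x\in X$ and $0<\epsilon\le1$.

\begin{proof}[Proof of Theorem \ref{thm:PBn}]
We show that (i), (ii) and (iii) describe the elections with $\mu<\h$, $\mu>\h$ and $\mu=\h$, respectively. The observation applies to each class.

First suppose $\mu\le\h$, and let $H=2\int(x-\h)_+$. Clearly $H\le\min\{S,\alpha\}$. Also $H\le2\int(x-\mu)_+=2\int(\mu-x)_+\le\beta$. If $V\ge\h$, then
\begin{equation}\label{eq:chord}
(x-V)_+\le2(1-V)(x-\h)_+,
\end{equation}
so $F^+(x,V)\ge0$ gives $V-\mu\le K(1-V)H$. Therefore
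\begin{equation}\label{eq:g}
V\le g(H)\le g(\min\{S,\alpha,\beta\}),
\end{equation}
and the first inequality is strict if $\mu<\h$. These conclusions are trivial if $V<\h$.

\medskip\noindent\underline{Case 1:} $\mu<\h$. Every won district is above the mean, so $\alpha\ge S$. Conversely, if $\alpha\ge S$, the class is nonempty: for small $\epsilon>0$, take $\alpha n$ shares equal to $\h$, $\beta n$ equal to $\h-\epsilon(1+\alpha/\beta)$, and the rest equal to $\h-\epsilon$.

By \eqref{eq:g}, $V<g(q')$, where $q'=\min\{S,\beta\}$. The vector with $q'n$ zeros, $q'n$ ones and all other entries $\h$ satisfies the weak constraints and has $E^+=g(q')$. So this is the right endpoint.

Next, $\mu\ge(1-\beta-S)\mu+S/2$, with strict inequality if $\alpha>S$. Thus $\mu\ge\nu:=S/(2(S+\beta))$. If $V\le\mu$, then $F^-(x,V)\le0$ gives $\mu-V\le K\beta V$. So in all cases
\[
V\ge\frac{\mu}{1+K\beta}\ge f(S,\beta),
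\]
and the last inequality is strict if $\alpha>S$. The vector with $\beta n$ zeros, $Sn$ entries $\h$ and all other entries $\nu$ satisfies the weak constraints and has $E^-=f(S,\beta)$. It belongs to the class when $\alpha=S$. This proves (i).

\medskip\noindent\underline{Case 2:} $\mu>\h$. Exchange the parties in Case 1.

\medskip\noindent\underline{Case 3:} $\mu=\h$. Necessarily $\alpha\le S$ and $\beta\le1-S$. Under these conditions the class contains the vector with $\beta n$ entries $\h-\frac q{2\beta}$, $\alpha n$ entries $\h+\frac q{2\alpha}$, and all others $\h$. If $\alpha\le\beta$, this vector has $E^+=g(q)$. In general $V\le g(q)$ by \eqref{eq:g}, and the vector with $qn$ zeros, $qn$ ones and all others $\h$ shows that $g(q)$ is approached.

Suppose $K>0$ and $V=g(q)$. Then $H=q$, and \eqref{eq:chord} is an equality with $\h<V<1$. So every share above $\h$ equals $1$, whence $\alpha=H=q\le\beta$. The left endpoint is symmetric. If $K=0$, the only vote share is $\h$, as (iii) states.
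\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:PB}]
Let $p>S-\h$ be rational, and put $b=\h-p<1-S$. We claim that $PB=p$ occurs exactly when
\[
\text{(A)}\quad b>0\text{ and }f(S,b)<V<g(\min\{S,b\}),
\qquad\text{or}\qquad
\text{(B)}\quad V=g(S)\text{ and }p\le0.
\]
If (A) holds, use Theorem \ref{thm:PBn}(i) with $\beta=b$ and $\alpha=1-b$. If (B) holds, then $S>0$ because $(V,S)$ is interior. Use part (iii) with $\alpha=S$ and $\beta=S-2p\in[S,1-S)$.

Conversely, take an election with $PB=p$. If its shares are all equal, then $b=\h$, and either $V=\h$ with $S>0$, or $0<V<\h$ with $S=0$. In both cases (A) holds. Otherwise $0<\beta\le b<1-S$, which excludes part (ii) of Theorem \ref{thm:PBn}.

In part (i), $f(S,b)\le f(S,\beta)\le V<g(\min\{S,b\})$. Having $V=f(S,b)$ would require $\alpha=S>0$ and $\beta=b$. But $\beta=b$ forces $\alpha=1-b>S$. So (A) holds.

In part (iii), $f(S,b)<1-g(b)\le V\le g(\min\{S,b\})$. Equality on the right requires $\alpha\le\beta$. Then $p\le0$ and $S<\h\le b$, so (B) holds. Without equality, (A) holds. This proves the claim.

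Solving for $b$ shows that (A) is equivalent to $V<g(S)$ and $b>B$. Values below $S-\h$ are handled by exchanging the parties. If $0<S<1$, the value $S-\h$ also occurs: for $\alpha=S$ and $\beta=1-S$, the three parts of Theorem \ref{thm:PBn} together cover \eqref{eq:feas}. This gives the stated range. If $S=0$, then $V<\h$ and $B=0$, so the values are all rationals in $(-\h,\h)$, again as stated. The case $S=1$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MMn}]
For the moment do not sort the districts, and fix which ones are won. In the variables $(t_ix_i,t_i)$, the elections with vote share $V$ form a compact convex set, on which $MM$ is continuous. So its values form a closed interval. By symmetry it remains to find the maximum. The points named in the theorem exist and admit vote share $V$, by \eqref{eq:feas} and Lemma \ref{lem:E}.

Let $\Pi$ be the set of vectors $a(u,w)$ defined by
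\[
a_i=\lo_i\quad(i<j),\qquad a_j=u,\qquad a_i=\max\{w,\lo_i\}\quad(i\ge r),
\]
where $u\in[\lo_j,\hi_j]$, $w\in[\lo_r,\hi_r]$ and $u\le w$, with $u=w$ for odd $n$. The map $(u,w)\mapsto a$ is affine on this domain. For odd $n$, $\Pi=\Gamma_1$, and $MM$ is nondecreasing along it. For even $n$, $\Pi$ is a triangle if $S\ne\h$ and a rectangle if $S=\h$, with boundary $\Gamma_1\cup\Gamma_2$. Here $MM$ is affine and nondecreasing in $u$ and $w$, since each has coefficient $\h$ in the median and at most $\h$ in the mean.

Take any election $x$ with the given $V$ and $S$. The vector $a=a(x_j,x_r)$ satisfies $a\le x$ and has the same median. So $MM(x)\le MM(a)\le MM(y)$, which proves (ii).

For (i), note that $F^-(a,V)\le F^-(x,V)\le0$, and that $F^-(\cdot,V)$ is concave. Choose a segment through $a$, possibly a single point, on which $MM$ is constant and whose ends lie on $\Gamma_1\cup\Gamma_2$. One end has $F^-(\cdot,V)\le0$, and so $E^-\le V$ there. Move from that end along its path toward $y$ until $E^-=V$. This does not decrease $MM$.

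For (iii), put $x'=\max\{x,y\}$. Passing from $x$ to $x'$ leaves the coordinates $i<j$ unchanged. It raises $x_j$ by some $\delta_j$, raises $x_r$ by some $\delta_r$, and raises each later coordinate by at most $\delta_r$. The median rises by $(\delta_j+\delta_r)/2$, and the mean by no more. So $MM(x')\ge MM(x)$ and $E^+(x')\ge V$.

All sorted vectors in the box $(y,\hi)$ have the same median. The point of $\Gamma_3$ with the same mean as $x'$ therefore has the same $MM$ as $x'$, and it has $E^+\ge V$ by Lemma \ref{lem:box}(a). Move back along $\Gamma_3$ until $E^+=V$. This does not increase the mean, and so does not decrease $MM$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MM}]
By copying districts, the range for $n$ is contained in the range for any multiple of $n$. So the full range is the increasing union of the intervals for $n=k!$, with $k$ large. It suffices to compute the limit of their maxima.

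Pass to a subsequence on which the same case of Theorem \ref{thm:MMn} applies and the points named there converge in $L^1$. The vectors $y$ converge to a profile $y_\infty$. By Lemma \ref{lem:E}, the limit point is the unique point with $F^-(\cdot,V)=0$ on the limit of $\Gamma_1$ if $V\le E^-(y_\infty)$. It is the unique point with $F^+(\cdot,V)=0$ on the limit of $\Gamma_3$ if $V\ge E^+(y_\infty)$. In between, it is $y_\infty$. We may ignore $\Gamma_2$, since each of its points comes from a point of $\Gamma_1$ by lowering coordinate $j$ alone. It thus gives the same limit profile and no larger limiting median.

\medskip\noindent\underline{Case 1:} $S>\h$. The limit of $\Gamma_1$ consists of the profiles with values $0,\h,u$ on lengths $1-S,s,\h$, where $\h\le u\le1$. The limit of $MM$ is $(u-s)/2$. At $u=1$ we get $y_\infty$, and \eqref{eq:E} gives $E^\pm(y_\infty)=v^\pm$. Since $V\le u$, the equation $F^-=0$ reads
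\[
\frac{u-V}2=C(1-S)V+s\max\{V-\h,\ C(V-\h)\}.
\]
This gives the first two formulas. On $\Gamma_3$ the median is $1$. The limit profile of mean $\mu$ takes values in $\{0,\h,1\}$, and equals $1$ on length $\min\{S,2\mu-S\}$. Since $V\ge v^+>\h$, the equation $F^+=0$ reads
\[
\mu-V+K(1-V)\min\{S,2\mu-S\}=0 .
\]
Solving for $1-\mu$ gives the third formula.

\medskip\noindent\underline{Case 2:} $S=\h$. The part of $\Gamma_1$ with $u\le\h$ shrinks to $\lo$ in $L^1$. As $(V,S)$ is interior, for large $n$ it contains no point with $E^-=V$. On the rest of $\Gamma_1$, including $y$, we have $MM=\frac14-\frac1{2n}$. So $M=\frac14$ for $V\le E^+(y_\infty)=\frac C{C+1}$. On $\Gamma_3$ the median is $\frac34$, and $F^+=0$ reads $\mu=V-K(1-V)/2$. This gives the other term of the minimum.

\medskip\noindent\underline{Case 3:} $S<\h$. The limit of $\Gamma_1$ consists of the profiles with values $0,u,\h$ on lengths $\h,s,S$, where $0\le u\le\h$. The limit of $MM$ is $(1-s)u-S/2$. At $u=\h$ we get $y_\infty$, with $E^\pm(y_\infty)=v^\pm$. The equation $F^-=0$ reads $\min\{u-V,C(u-V)\}=\omega$. This gives the first two formulas.

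On $\Gamma_3$ the median is $\h$. The limit profile of mean $\mu$ equals $0$ on length $\min\{\h,1+S-2\mu\}$, equals $1$ on length $\min\{S,2\mu-\h\}$, and equals $\h$ elsewhere. We also have the identity $F^+(x,V)=C(\mu-V)+K\int(V-x)_+$. So $F^+=0$ reads
\begin{align*}
C(\mu-V)+KV\min\{\h,1+S-2\mu\}&=0&&\text{if }V\le\h,\\
\mu-V+K(1-V)\min\{S,2\mu-\h\}&=0&&\text{if }V\ge\h.
\end{align*}
Each left side is the minimum of two increasing affine functions of $\mu$, so $\mu$ is the larger of their roots. This gives the last two formulas.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
In cases 1--3 put $w=\mu+D$ and $u=2\mu+2d-w$. Thus $u+w=2(\mu+d)$ in all five cases. In each box, $U_\mu=u$ just to the left of $\h$ and $L_\mu=w$ just to the right.

\medskip\noindent\underline{Step 1: the interval $I$.} We check that $\mu\in I$ exactly when every listed block $[a,a']$ has $a\le a'$ and $\int L_\mu\le\mu\le\int U_\mu$. In cases 1--5, respectively, $\int L_\mu-\mu$ equals
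\begin{gather*}
\tfrac S2+(\h-S)D-(S+b)\mu,\qquad
\tfrac{2S-1+2D}4-(S-Q)\mu,\qquad
\tfrac{S+b-1+D}2-b\mu,\\
\max\{\tfrac14-(1-Q)\mu,\ Q\mu+d-\tfrac14\},\qquad
\max\{d-\tfrac\mu2,\ \tfrac14-\mu,\ d-\tfrac14\}.
\end{gather*}
In cases 1, 2 and 4, the ordering of the endpoints gives $U_\mu\ge\mu$. In cases 3 and 5, respectively, $\int U_\mu-\mu$ equals
\[
1-\tfrac S2+QD-(\tfrac32-S)\mu,\qquad d+\tfrac{1-w}2 .
\]
In cases 2, 4 and 5, $\int L_\mu\le\mu$ implies $w\le2\mu$. This makes $w\le1$ redundant in cases 2 and 4, and $u\ge0$ redundant in case 5. In case 4, $\mu\le u$ means $\h-2d\le\mu\le\h$. In case 5, either description forces $d\le\frac14$, and then $w\le1$ means $\mu\le\frac34-d$. These conditions give the stated intervals.

Call $\mu$ \emph{good} if it is an interior point of $I$ other than $\h$. If $d=0$, then $I$ has positive length in cases 1, 3 and 5. In cases 2 and 4 it equals $\{\h\}$, and there we also call $\h$ good. Under the hypotheses of (b), the good points are thus dense in $I$. For good $\mu$, the formulas above give $\int L_\mu<\mu<\int U_\mu$. They also give $L_\mu<U_\mu$ everywhere, except that $L_\mu=U_\mu=\mu$ on $(b,\h)$ when $d=0<p$.

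\medskip\noindent\underline{Step 2: optimizing over $\mu$.} The map $\mu\mapsto z_\mu$ is continuous in $L^1$. Indeed, the boxes vary continuously, the points where $z_\mu$ switches from $L_\mu$ to $U_\mu$ have convergent subsequences, and extreme profiles are unique.

In each case the endpoints of the blocks are nondecreasing in $\mu$. In cases 1--3 their slopes are at most $1$. In case 5 their slopes are at most $2$, and each of $L_\mu,U_\mu$ varies on only half of $(0,1)$. In case 4, $\int U_\mu$ has slope at most $b+2Q\le1$. By Lemma \ref{lem:box}(b), $E^-(z_\mu)$ is nondecreasing in all cases, and $E^+(z_\mu)$ is nondecreasing outside case 4. Hence
\begin{equation}\label{eq:Vpm}
V_-=\min_{\mu\in I}E^-(z_\mu),\qquad V_+=\max_{\mu\in I}E^+(z_\mu).
\end{equation}

\medskip\noindent\underline{Step 3: proof of (a).} Let $x$ be an election with the given data and mean $\mu$. We claim that
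\begin{equation}\label{eq:cross}
\begin{aligned}
&x\le\h\text{ on }(0,1-S),&\qquad&x\ge\h\text{ on }(1-S,1),\\
&x\le\mu\text{ on }(0,b),&&x\ge\mu\text{ on }(b,1),\\
&x\le u\text{ on }(0,\h),&&x\ge w\text{ on }(\h,1).
\end{aligned}
\end{equation}
The first line holds by definition. The second follows from $\beta\le b\le1-\alpha$. To see these inequalities when $d>0$, note that $b=(\beta+1-\alpha)/2$. When $d=0$, we have $\alpha\le\h$, and so $\beta=\alpha-2p\le b\le\h\le1-\alpha$. In particular $b>0$, since $\beta=0$ only when all shares are equal, and then $b=\h$.

For the third line, $x_j+x_r=u+w$, so it suffices to show $x_j\le u$. We always have $x_j\le\mu+d$. If $p=0$, then $\alpha\le\h$, so $x_j\le\mu$. If $S=\h$, then $x_j\le\h\le x_r$, so $x_j\le\min\{\h,2\mu+2d-\h\}$. This proves \eqref{eq:cross}.

When $S>\h$, the first two lines give $\mu\le\h$ if $b<1-S$, and $\mu\ge\h$ if $b>1-S$. If $b=1-S$ and $d>0$, use case 2 or case 3 according as $\mu\le\h$ or $\mu\ge\h$. Suppose $b=1-S$ and $d=0$, so that $p>0$. Then $\alpha<\h$, because $\alpha=\h$ and $d=0$ would force $x_j<\mu<x_r$ and $p=0$. Hence $\beta<b=1-S$. Some lost district therefore has share at least $\mu$, and $\mu\le\h$ as case 2 requires.

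Now \eqref{eq:cross} places $x$ in the listed box, with the endpoints of each block in order. Step 1 gives $\mu\in I$. Lemma \ref{lem:box}(a) and \eqref{eq:Vpm} give $V_-\le V\le V_+$.

\medskip\noindent\underline{Step 4: proof of (b).} Fix a good $\mu$. We approximate $z_\mu$ by share vectors having exactly the prescribed $S$, $d$ and $p$. Choose $\theta\in(0,1)$ so that $c=(1-\theta)L_\mu+\theta U_\mu$ has mean $\mu$, and fix a small $\epsilon>0$. Take $n$ large and even, with $nS$ and $nb$ integers. Let $x_i$ be the average of $(1-\epsilon)z_\mu+\epsilon c$ over the $i$th cell. There is a $\kappa>0$, independent of $n$, such that
\[
L_\mu+\kappa\le x_i\le U_\mu-\kappa
\]
on every cell where $L_\mu<U_\mu$.

Now change two coordinates. If $d=0<p$, set $x_{bn}=x_{n/2+1}=\mu$. This stays within the box, since $U_\mu=\mu$ just to the left of $b$ and $w=\mu$. Otherwise set $x_{n/2}=u-\kappa/2$ and $x_{n/2+1}=w+\kappa/2$. The sum has changed by at most $2$. Restore it by adding a common amount to the last $n/2-1$ coordinates. For large $n$ this amount is less than $\kappa/2$ in absolute value.

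The resulting vector lies in the box, so it admits seat share $S$. Its mean is $\mu$. Its two middle values are $x_{n/2}$ and $x_{n/2+1}$, so $MM=d$. If $d=0<p$, it has $bn-1$ entries below $\mu$ and $n/2-1$ above, so $PB=(\h-b)/2=p$. Otherwise all entries are strictly inside their blocks, so $\beta=b$, $\alpha=1-b$ and $PB=p$. As $n\to\infty$ and then $\epsilon\to0$, the vector tends to $z_\mu$ in $L^1$. Sorting it does not affect its possible vote shares.

Let $V_-<V<V_+$. By \eqref{eq:Vpm} and continuity, there are good $\mu,\mu'$ with $E^-(z_\mu)<V<E^+(z_{\mu'})$. Using a common $n$, the construction gives sorted vectors $x,x'$ with $E^-(x)<V<E^+(x')$, and with the same $S$, $d$, $\alpha$ and $\beta$. These four quantities are constant on the segment from $x$ to $x'$. By connectedness, some point of that segment admits vote share $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jointn}]
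Let $\overline X$ be the set of sorted vectors $x$ with $L(\mu)\le x\le U(\mu)$, where $\mu$ is the mean of $x$. These conditions are linear in $x$, so $\overline X$ is a compact convex set. Its set of means is $J$, which is therefore a closed interval or empty. The vectors with the prescribed data form the subset $X$ on which $x_i<\mu$ for $i\le\beta n$ and $x_i>\mu$ for $i>n-\alpha n$.

If the test vector in the theorem has the stated counts, it lies in $X$. Conversely, suppose $X$ is nonempty. Mixing a point of $X$ with a suitable point of $\overline X$ gives an $x\in X$ whose mean $\mu$ is the midpoint of $J$. If $L(\mu)$ or $U(\mu)$ has mean $\mu$, then $x$ is the test vector. Otherwise the test vector gives positive weight to both $L(\mu)$ and $U(\mu)$. For $i\le\beta n$ we have $L_i\le x_i<\mu$ and $U_i\le\mu$, so its $i$th entry is below $\mu$. Similarly its last $\alpha n$ entries are above $\mu$. Its other entries equal $\mu$.

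The functions $L_i$ and $U_i$ are nondecreasing, with slopes at most $1$. By Lemma \ref{lem:box}, every $x\in\overline X$ thus has $E^-(z)\le E^-(x)$ and $E^+(x)\le E^+(z')$. Since $z,z'\in\overline X$, the observation preceding the proof of Theorem \ref{thm:PBn} finishes the argument.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tri}]
Here $\mu=V<\h$, so $\alpha\ge S$ and $p\ge S-\h>0$. The median is at least $\h$, so $d\ge\h-V>0$. Thus $V$ lies in the interval of case 2, and $V\ge\frac{2S-1+2d}{4(S-p)}$ is the third inequality. Conversely, the strict inequalities give $0<b<1-S$ and $\mu_-<V<\mu_+$, so Theorem \ref{thm:joint}(b) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hyp}]
We may assume $d,p\ge0$. At least half of the shares are at least $\mu+d$, so
\[
\frac d2\le\int(x-\mu)_+=\int(\mu-x)_+\le\beta\mu\le(\h-p)(1-d).
\]
This rearranges to $(1-d)(1-p)\ge\h$. For the converse, take $S=\h+p$ in case 3. The left endpoint of its interval is $\mu_0=\max\{\h,\frac d{2b}\}$, and the hypothesis gives $\mu_0<1-d$. Either $\mu_0=\h$ or $\int L_{\mu_0}=\mu_0$, and in both cases $\int U_{\mu_0}>\mu_0$. So the interval has positive length, and Theorem \ref{thm:joint}(b) applies.
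\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sign}]
Only lost districts have shares below $V$. So $F^-(x,V)\le0$ gives $\mu\le V(1+K(1-S))$. If $C<C_0$, this is less than $\h$, whence $MM>0$ and $PB\ge S-\h$.

If $C>C_0$, then $(1-V,1-S)$ is interior and $1-V<g(1-S)$. At this pair, $B=\frac{1-2V}{2KV}<1-S$, and Theorem \ref{thm:PB} gives the infimum. For rational $\alpha\in(B,1-S)$, Theorem \ref{thm:PBn}(ii) gives an election with $\beta=1-\alpha>\h$. Both of its metrics are negative.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zero}]
If either metric vanishes, then $\alpha,\beta\le\h$. So \eqref{eq:cross} holds with $b=\h$ and $u=w=\mu$, and $x$ lies in the box of case 3 for $d=p=0$. As in Step 3 above, $V_-\le V\le V_+$, where $I=[\h,\frac{2-S}{3-2S}]$.

The profile $z_{\mu_-}$ has values $0,\h,1$ on lengths $1-S,\,2S-1,\,1-S$. The profile $z_{\mu_+}$ has values $\h,\mu_+,1$ on lengths $1-S,\,S-\h,\,\h$. By \eqref{eq:E},
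\[
V_-=\frac{1}{2(1+K(1-S))},\qquad V_+=\frac{\mu_++K/2}{1+K/2},
\]
and these are the stated bounds.
\end{proof}

\end{document}
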